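# A LEAST-ELEMENT PROOF OF KAKUMANU'S THEOREM ON THE DISCOUNTED MARKOV DECISION MODEL WITH BOUNDED RATES AND RETURNS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a system that moves in continuous time on a countable set $\mathbf S$ and is controlled by actions from a nonempty countable set $\mathbf A$. While action $a$ is used in state $i$, return accrues at rate $r(i,a)$, and jumps to a state $j\ne i$ occur at rate $q_{ij}(a)$. Write $r(a)$ for the vector $\{r(i,a)\}$ and $Q(a)$ for the matrix $\{q_{ij}(a)\}$. We suppose that $\|r\|=\sup_{i,a}|r(i,a)|$ is finite and that, for all $i$ and $a$:

ASSUMPTION 1. $q_{ij}(a)\ge 0$ for $j\neq i$, and $\sum_j q_{ij}(a)=0$.

ASSUMPTION 2. $|q_{ii}(a)|\le M$, where $M$ is a finite constant.

Inequalities, suprema, infima and integrals of vectors and matrices are taken entry by entry. We put $\|u\|=\sup_i|u_i|$, and $e$ denotes the vector of ones.

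A *Markov policy* $\pi$ prescribes an action $\pi(i,t)$ for state $i$ at time $t$, and is Lebesgue measurable in $t$. It is *stationary* if it does not depend on $t$. Using the action $\pi(i,t)$ in row $i$ gives a return vector $r(t,\pi)$ and a rate matrix $Q(t,\pi)$. The transition matrix $F(t,\pi)=\{f_{ij}(t,\pi)\}$ from time $0$ to time $t$ is the stochastic solution of the forward equation, which in integrated form reads

$$F(t,\pi)=I+\int_0^t F(s,\pi)Q(s,\pi)\,ds. \tag{1.1}$$

This matrix is part of the model; its standard construction is recalled in Lemma 4.2. For a discount rate $\alpha>0$ the return of $\pi$ is

$$\Psi(\pi)=\int_0^\infty e^{-\alpha t}F(t,\pi)\,r(t,\pi)\,dt, \tag{1.2}$$

so that $\|\Psi(\pi)\|\le\alpha^{-1}\|r\|$. A policy $\pi^*$ is *$\varepsilon$-optimal* if $\Psi(\pi^*)\ge\Psi(\pi)-\varepsilon e$ for every Markov $\pi$, and *optimal* if this holds with $\varepsilon=0$.

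Under these assumptions, the main theorem of Kakumanu [7, Theorem 3.3] says that $\sup_\pi\Psi(\pi)$ is the only bounded solution of

$$\alpha g=\sup_a\{r(a)+Q(a)g\}. \tag{1.3}$$

It also gives stationary $\varepsilon$-optimal policies for every $\varepsilon>0$, and a stationary optimal policy when $\mathbf A$ is finite.

The main difficulty is to show that (1.3) has a solution. Kakumanu uses policy iteration and compactness for finite $\mathbf A$, followed by a second limit for countable $\mathbf A$. The simplest earlier route we know uses uniformization, as in Lippman [9] and Serfozo [14]. One passes to an auxiliary discrete-time operator, proves that it contracts the complete space of bounded vectors, and applies Banach's theorem, as in Blackwell [1] and Denardo [4]. Piunovskiy and Zhang [12] use monotone successive approximations. In discrete time, Kamihigashi [8] and Sargent and Stachurski [13] use order-theoretic fixed point theorems.

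In this paper we write down a solution directly, as the infimum of all bounded $u$ satisfying the linear inequalities $\alpha u\ge r(a)+Q(a)u$. The signs of the coefficients show that this infimum satisfies the same inequalities. If it had room to spare at some state, that one coordinate could be lowered, so it solves (1.3). The proof needs no auxiliary operator, contraction estimate, sequence of approximations, compactness argument or fixed point theorem. The only outside result it uses is Fubini's theorem.

The ingredients are classical. Lemma 2.1 is Dynkin's formula, and Theorem 2.2 is the usual verification argument (compare [7, Section 2]). The contraction proof also needs a step of this kind to cover time-dependent policies, so our saving over that proof lies in the existence step. The device of Lemma 3.1 is due to Perron [11], and it also underlies the proof of the Knaster–Tarski theorem [16]. Its closest forms are the least-element results of Cottle and Veinott [3] and Tamir [15] for finite systems of inequalities, and the discrete Perron arguments of Liu and Schikorra [10] and Calder and Ettehad [2]. That the optimal return is the extreme solution of linear inequalities is familiar from d'Epenoux [5], and is usually deduced after the optimality equation has been solved, as in [12, Theorem 5(c)]. Our contribution is to take this description as the starting point and obtain all of Kakumanu's theorem from it.

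**2. Bounds on the return and stationary policies.** For a bounded vector $u$, define the *slack* of action $a$ at state $i$ by

$$d_u(i,a)=\alpha u_i-r(i,a)-\sum_j q_{ij}(a)u_j .$$

The series converges absolutely, since $\sum_j|q_{ij}(a)|\le 2M$. Call a bounded vector $u$ an *upper solution* if all its slacks are nonnegative. Equation (1.3) says that $\inf_a d_g(i,a)=0$ for every $i$.

LEMMA 2.1. *Let $u$ be bounded, let $\pi$ be a Markov policy, and let $d_u(t,\pi)$ be the vector with entries $d_u(i,\pi(i,t))$. Then*

$$u-\Psi(\pi)=\int_0^\infty e^{-\alpha t}F(t,\pi)\,d_u(t,\pi)\,dt. \tag{2.1}$$

PROOF. We drop $\pi$ from the notation. Since $\sum_{k,j}f_{ik}(s)|q_{kj}(s)u_j|\le 2M\|u\|$, Fubini's theorem justifies the interchanges that follow. Applying (1.1) to $u$ gives

$$F(t)u=u+\int_0^tF(s)[Q(s)u]\,ds .$$

Multiply by $\alpha e^{-\alpha t}$ and integrate over $t\ge0$. As $\int_s^\infty\alpha e^{-\alpha t}dt=e^{-\alpha s}$, the result rearranges to

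$$u=\int_0^\infty e^{-\alpha t}F(t)[\alpha u-Q(t)u]\,dt .$$

Now subtract (1.2). □

THEOREM 2.2. (a) *If $u$ is an upper solution, then $u\ge\Psi(\pi)$ for every Markov $\pi$.*

(b) *If $g$ is a bounded solution of* (1.3) *and $\varepsilon>0$, then some stationary policy $\pi^*$ satisfies $\Psi(\pi^*)\ge g-\varepsilon e$. For finite $\mathbf A$ this holds with $\varepsilon=0$ as well.*

PROOF. In (a) the integrand of (2.1) is nonnegative. In (b) we have $\inf_a d_g(i,a)=0$, so for each $i$ we can choose $\pi^*(i)$ with $d_g(i,\pi^*(i))\le\alpha\varepsilon$. For finite $\mathbf A$ the infimum is attained, and $\varepsilon=0$ is allowed. Since $F(t,\pi^*)$ is stochastic, (2.1) gives $g-\Psi(\pi^*)\le\varepsilon e$. □

**3. The least upper solution.** It remains to solve (1.3). With the diagonal term moved to the left, the inequalities defining an upper solution are

$$\bigl(\alpha+|q_{ii}(a)|\bigr)u_i\ \ge\ r(i,a)+\sum_{j\ne i}q_{ij}(a)u_j,\qquad i\in\mathbf S,\ a\in\mathbf A. \tag{3.1}$$

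Every coordinate of $u$ now has a nonnegative coefficient, and $d_u(i,a)$ is the left side minus the right side.

LEMMA 3.1. *The infimum $g$ of all upper solutions is a bounded solution of* (1.3).

PROOF. The vector $\alpha^{-1}\|r\|e$ is an upper solution, because $Q(a)e=0$. By Theorem 2.2(a), every upper solution is at least $-\alpha^{-1}\|r\|e$. Hence $g$ is well defined and bounded.

For any upper solution $u$ we have $g\le u$, so (3.1) stays true when $u$ is replaced by $g$ on the right. Taking the infimum over $u$ on the left then shows that $g$ is an upper solution.

Fix $i$ and put $\delta=\inf_a d_g(i,a)\ge0$. Lower the single coordinate $g_i$ by $\delta/(\alpha+M)$. In the inequalities (3.1) for state $i$, the left side falls by at most $\delta$ and the right side is unchanged. In those for any other state, the left side is unchanged and the right side does not rise. The new vector is therefore an upper solution, and the definition of $g$ forces $\delta=0$. □

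The main theorem follows at once.

THEOREM 3.2 (Kakumanu). *Let $r$ be bounded, let $\alpha>0$, and let Assumptions 1 and 2 hold.*

(i) *The vector $\sup_\pi\Psi(\pi)$, the supremum being over all Markov policies, is the unique bounded solution of* (1.3).

(ii) *For each $\varepsilon>0$ there is a stationary $\varepsilon$-optimal policy. If $\mathbf A$ is finite, there is a stationary optimal policy.*

PROOF. A bounded solution exists by Lemma 3.1. Let $g$ be any bounded solution. It is in particular an upper solution, so for each $\varepsilon>0$ Theorem 2.2 gives a stationary $\pi^*$ with

$$g-\varepsilon e\ \le\ \Psi(\pi^*)\ \le\ \sup_\pi\Psi(\pi)\ \le\ g .$$

Thus $\pi^*$ is $\varepsilon$-optimal. Since $\varepsilon$ is arbitrary, $g=\sup_\pi\Psi(\pi)$, which also proves uniqueness. For finite $\mathbf A$ the same inequalities hold with $\varepsilon=0$. □

**4. Two supplementary results.** Neither result in this section is a step of the proof above. The first shows that the proof asks less of the rates than the contraction argument does. That argument needs a common bound $M$ to make the modulus $M/(\alpha+M)$ less than one, whereas Lemma 3.1 treats one state at a time. For fuller treatments of unbounded rates see Guo and Hernández-Lerma [6] and [12].

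THEOREM 4.1. *The conclusions of Theorem 3.2 remain true if Assumption 2 is replaced by the following: each $m_i=\sup_a|q_{ii}(a)|$ is finite, and each Markov policy $\pi$ is assigned a stochastic solution $F(t,\pi)$ of* (1.1) *such that*

$$\int_0^\infty e^{-\alpha t}\sum_k f_{ik}(t,\pi)\,m_k\,dt<\infty,\qquad i\in\mathbf S. \tag{4.1}$$

PROOF. In Lemma 2.1 replace the bound $2M\|u\|$ by $2\|u\|\sum_kf_{ik}(s)m_k$. By (4.1), Fubini's theorem still applies. In Lemma 3.1 lower $g_i$ by $\delta/(\alpha+m_i)$. Nothing else changes. □

The second result is the standard fact that the model of Section 1 is well defined.

LEMMA 4.2. *Under Assumptions 1 and 2, equation* (1.1) *has exactly one stochastic solution for each Markov policy $\pi$.*

PROOF. The matrix $P(t)=Q(t,\pi)+MI$ is nonnegative, with row sums $M$. Put $G_0=I$ and $G_{n+1}(t)=\int_0^tG_n(s)P(s)\,ds$. By induction $G_n(t)$ is nonnegative, with row sums $(Mt)^n/n!$. Hence $G=\sum_nG_n$ has row sums $e^{Mt}$ and satisfies $G(t)=I+\int_0^tG(s)P(s)\,ds$. By the product rule for absolutely continuous functions, $e^{-Mt}G(t)$ is a stochastic solution of (1.1).

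Given two stochastic solutions $F$ and $\tilde F$, fix $i$ and put $h(t)=\sum_j|f_{ij}(t)-\tilde f_{ij}(t)|$. Then $h\le2$ and $h(t)\le2M\int_0^th(s)\,ds$. It follows that $h(t)\le2(2Mt)^n/n!$ for every $n$, so $h=0$. □
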